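# How much can randomization save in nonsmooth convex programming? A cubic law at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of oracle calls needed to minimize the expectation of a Lipschitz convex function, when the norm and the feasible set are arbitrary. The usual approach is to feed a deterministic scheme with sampled subgradients. We show that this can be far from optimal. For every $d\ge2$ we construct a polytope, in dimension $\exp(O(d^2\ln d))$, and consider costs that are Lipschitz in the maximum norm. At a fixed small accuracy, deterministic schemes need $\Theta(d)$ calls, even if the oracle is exact. A randomized scheme reaches any fixed confidence level below one with $O(d^{1/3})$ calls, even if the oracle is stochastic. The cubic gap is the largest possible in the following sense. For any norm and any convex compact set of unit diameter, if a randomized scheme minimizes every 1-Lipschitz convex function to accuracy $\epsilon$ with $N$ calls and confidence $1/2$, then a deterministic scheme reaches accuracy $6\epsilon$ with $O(N^3/\epsilon^2)$ calls.

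**Keywords:** Stochastic programming, Oracle complexity, Randomization, Confidence level.

## 1 Introduction

Chance can enter a method for stochastic programming in two ways. The scenarios are sampled, and the method may also toss coins of its own. Nesterov and Vial [16] argued that a random solution is acceptable if it is nearly optimal with high probability. They obtained such solutions from the first source alone, by running a deterministic minimization scheme on sampled subgradients and pooling independent runs. Stochastic mirror descent follows the same pattern.

In the classical geometries little is lost in this way, since the lower bounds for deterministic schemes essentially extend to randomized ones [15, 3]. One may suspect that this is a general property of convex problems. We show that it is not, and we determine the largest possible loss at fixed accuracy.

The problem is

$$\phi^*=\min_x\{\phi(x)\equiv E_\xi f(x,\xi):\ x\in Q\}, \tag{1}$$

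where the expectations are finite. We denote a solution by $x^*$. A norm $\|\cdot\|$ on $R^n$ is given, and we assume the following.

1. The set $Q$ is nonempty, convex and compact, and its diameter in this norm is at most one.
2. For every $\xi$, the function $f(\cdot,\xi)$ is convex and 1-Lipschitz on $R^n$.

The two unit constants only fix the scale. We call the pair $(Q,\|\cdot\|)$ the *geometry*. A problem is *noise-free* if $f$ does not depend on $\xi$.

When called at a point $x\in R^n$, the oracle draws a fresh scenario $\xi$. It reports the value $f(x,\xi)$, a measurably chosen subgradient $g(x,\xi)$, and possibly other data. The oracle is *local*: two functions that coincide near $x$ produce the same answer at $x$. Our lower bounds hold for every local oracle, and our schemes use only values and subgradients.

A *deterministic scheme* knows the geometry. It computes each test point, and finally an output $\bar x\in Q$, from the previous answers. Its output is random only through the scenarios. The learning processes of [16], their pools, and mirror descent with any prox-function and any deterministic step-size rule all belong to this class. A *randomized scheme* may also use an independent random seed. The number of calls is fixed in advance, and other computations are not counted.

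**Definition 1** ([16]) *A random point $\bar x\in Q$ is an $(\epsilon,\beta)$-solution of (1) if $\Pr(\phi(\bar x)-\phi^*\ge\epsilon)\le1-\beta$.*

Our first result is a separation (Theorem 2). For the maximum norm and a certain polytope $Q_d$, every deterministic scheme needs at least $d$ calls to reach accuracy $1/5$ on noise-free problems. A randomized scheme finds an $(\epsilon,\beta)$-solution of every problem (1) on $Q_d$ with

$$O\left(\frac{d^{1/3}}{\epsilon^{10/3}}+\frac1{\epsilon^2}\ln\frac1{1-\beta}\right)$$

calls. The polytope has dimension $\exp(O(d^2\ln d))$, and it is not the unit ball of the norm. On a weighted family of such polytopes, randomization improves the exponent of $1/\epsilon$ in the dimension-free complexity (Corollary 1).

Our second result is a converse, valid in every geometry (Theorem 3). If $N$ randomized calls give $(\epsilon,\frac12)$-solutions of all noise-free problems, then $O(N^3/\epsilon^2)$ deterministic calls solve these problems to accuracy $6\epsilon$. For fixed $\epsilon\le1/30$, the two results match up to a constant factor. To our knowledge, no polynomial gap between deterministic and randomized first-order schemes was known for the class of all Lipschitz convex functions in any geometry.

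The closest earlier work concerns the universality of mirror descent. Srebro, Sridharan and Tewari [18] proved that it is nearly optimal for online problems in very general geometries. Sridharan [19] extended this to stochastic optimization when martingale type and Rademacher type agree, and noted that the bounds do not match in general. Cheng, Levy and Duchi [7] relate the optimality of stochastic gradient methods to the shape of the feasible set. Bullins, Guzmán, Martínez-Rubio and Molina [5] treat feasible sets that are not balls of the Lipschitz norm, and derive upper bounds from the sequential fat-shattering dimension. Theorem 2 shows that stochastic mirror descent is not always optimal among first-order methods. Theorem 3 resembles Nisan's cubic bound for Boolean decision trees [17], although the proofs are unrelated.

We borrow several tools.

- Random smoothing was combined with acceleration and mini-batches by Duchi, Bartlett and Wainwright [9]. Our way of measuring gradient errors is that of d'Aspremont [2].
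- The exponent $1/3$ is known for the number of *parallel rounds* [14, 4, 6], where each round may contain polynomially many calls. Here it governs the total number of calls.
- Our polytopes exploit the gap between the Vapnik–Chervonenkis dimension and Littlestone's dimension [12]. Smoothing is known to bridge this gap in online learning [10].
- Hiding affine pieces behind decreasing offsets is a classical device [15, 14, 8]. The passage from a game to a martingale through the minimax theorem is used in [1].

Section 2 analyzes a randomized scheme for the maximum norm. Section 3 constructs the polytopes and proves the separation. Section 4 proves the converse. The last section compares the estimates and lists what remains open.

## 2 Stochastic minimization in the maximum norm

In this section and the next, the norm is $\|\cdot\|_\infty$. All subgradients therefore satisfy $\|g\|_1\le1$. We fix $x_0\in Q$ and $R>0$ such that $\|x-x_0\|_2\le R$ on $Q$.

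Throughout the paper we use two standard inequalities; see [13]. First, let $Z_1,\dots,Z_r$ be martingale differences. Suppose that each of them, given the past, lies in an interval of length $c$. Then

$$\Pr(Z_1+\dots+Z_r\ge t)\le e^{-2t^2/(rc^2)},\qquad t\ge0. \tag{2}$$

Second, let $Z$ be a function of $K$ independent variables that changes by at most $c$ when one variable is changed. Then

$$E\,e^{s(Z-EZ)}\le e^{s^2Kc^2/8},\qquad s\ge0. \tag{3}$$

### 2.1 Smoothing the cost

Fix $\delta>0$. Let $u\in R^n$ have independent coordinates with density

$$\psi(s)=\frac1\delta\cos^2\frac{\pi s}{2\delta},\qquad |s|\le\delta,$$

and define $F(x)=E\,\phi(x+u)$. The feature of $F$ that we need is a smoothness bound involving two different norms.

**Lemma 1** *The function $F$ is convex and continuously differentiable, with $\phi\le F\le\phi+\delta$ and $\nabla F(x)=E\,g(x+u,\xi)$. For all $x,w\in R^n$,*

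$$F(x+w)\le F(x)+\langle\nabla F(x),w\rangle+\frac{\pi}{2\delta}\|w\|_2\,\|w\|_\infty. \tag{4}$$

**Proof:**
Convexity is clear. The bounds on $F$ follow from $Eu=0$ and $\|u\|_\infty\le\delta$. The vector $E_\xi g(z,\xi)$ is a subgradient of $\phi$ at $z$, so it equals $\nabla\phi(z)$ for almost every $z$. The density $\Psi$ of $u$ is continuously differentiable and has compact support. Hence $F$ has the continuous gradient

$$\nabla F(x)=\int\nabla\phi(z)\Psi(z-x)\,dz=E\,g(x+u,\xi).$$

The variables $\psi'(u_i)/\psi(u_i)$ are independent, with mean zero and variance $\int(\psi')^2/\psi=\pi^2/\delta^2$. Therefore

$$\int|\Psi(z-w)-\Psi(z)|\,dz\le\int|\langle\nabla\Psi(z),w\rangle|\,dz=E\Big|\sum_iw_i\frac{\psi'(u_i)}{\psi(u_i)}\Big|\le\frac\pi\delta\|w\|_2.$$

Since $|\langle\nabla\phi(z),w\rangle|\le\|w\|_\infty$, we obtain for $s\in[0,1]$

$$\langle\nabla F(x+sw)-\nabla F(x),w\rangle\le\frac{\pi s}\delta\|w\|_2\|w\|_\infty.$$

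Integration in $s$ gives (4). △

### 2.2 Pooling at every step

We minimize $F$ by Nesterov's accelerated method, in the form used in [11]. At each of the $T$ steps, $K$ subgradients are collected at randomly perturbed points and pooled.

> **Smoothing and pooling process** (5)
>
> 0. **Initialization.** Set $z_0=x_0$ and $h=R\delta/(\pi\sqrt T)$.
> 1. **Iterations** ($k=0,\dots,T-1$).
>    - Set $\theta_k=2/(k+2)$ and $y_k=(1-\theta_k)x_k+\theta_kz_k$.
>    - Draw independent copies $u_{k,1},\dots,u_{k,K}$ of $u$ and call the oracle at the points $y_k+u_{k,i}$. Let $\hat g_k$ be the average of the $K$ subgradients.
>    - Let $z_{k+1}$ be the Euclidean projection of $z_k-(k+1)h\hat g_k$ onto $Q$.
>    - Set $x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}$.
> 2. **Output** $\bar x=x_T$.

We measure the sampling errors in the seminorm

$$|g|_Q=\max_{x,y\in Q}\langle g,x-y\rangle\le\|g\|_1.$$

Put $e_k=|\hat g_k-\nabla F(y_k)|_Q$ and $A_k=k(k+1)/2$.

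**Lemma 2** *Every realization of process (5) satisfies*

$$\phi(\bar x)-\phi^*\le\delta+\frac{2\pi R}{\delta T^{3/2}}+\sum_{k=0}^{T-1}\frac{k+1}{A_T}\,e_k.$$

**Proof:**
Let $r_k=\|z_{k+1}-z_k\|_2$. We have $x_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$, $\|z_{k+1}-z_k\|_\infty\le1$ and $A_{k+1}\theta_k^2\le2$. Moreover, $A_{k+1}x_{k+1}=A_kx_k+(k+1)z_{k+1}$. By (4) and the convexity of $F$,

$$\begin{aligned}
A_{k+1}F(x_{k+1})&\le A_{k+1}\big[F(y_k)+\langle\nabla F(y_k),x_{k+1}-y_k\rangle\big]+\frac\pi\delta r_k\\
&\le A_kF(x_k)+(k+1)\big[F(x^*)+\langle\nabla F(y_k),z_{k+1}-x^*\rangle\big]+\frac\pi\delta r_k.
\end{aligned}$$

Both $z_{k+1}$ and $x^*$ belong to $Q$, so

$$\langle\nabla F(y_k),z_{k+1}-x^*\rangle\le\langle\hat g_k,z_{k+1}-x^*\rangle+e_k.$$

The optimality condition for the projection gives

$$(k+1)\langle\hat g_k,z_{k+1}-x^*\rangle\le\frac1{2h}\left(\|z_k-x^*\|_2^2-\|z_{k+1}-x^*\|_2^2-r_k^2\right).$$

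Finally, $\frac\pi\delta r_k-\frac{r_k^2}{2h}\le\frac{h\pi^2}{2\delta^2}$. Summing over $k$, we find

$$A_T\big(F(x_T)-F(x^*)\big)\le\frac{R^2}{2h}+\frac{Th\pi^2}{2\delta^2}+\sum_{k}(k+1)e_k=\frac{\pi R\sqrt T}\delta+\sum_k(k+1)e_k.$$

It remains to use $A_T\ge T^2/2$ and $\phi\le F\le\phi+\delta$. △

Define the *sampling error* of $Q$ by

$$\omega(K)=\sup E\,\Big|\frac1K\sum_{i=1}^Kg_i-Eg_1\Big|_Q,$$

where the supremum is over independent, identically distributed vectors with $\|g_i\|_1\le1$.

**Theorem 1** *In the maximum norm, process (5) makes $KT$ calls and satisfies, for every $t>0$,*

$$\Pr\left(\phi(\bar x)-\phi^*\ge\delta+\frac{2\pi R}{\delta T^{3/2}}+\omega(K)+t\right)\le e^{-KTt^2/4}.$$

**Proof:**
Given the past, the $K$ subgradients of step $k$ are independent and identically distributed, with mean $\nabla F(y_k)$. The conditional mean of $e_k$ is thus at most $\omega(K)$, and (3) applies with $c=2/K$.

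The weights $\tau_k=(k+1)/A_T$ sum to one and do not exceed $2/T$. Hence $\sum_k\tau_k^2\le2/T$. Conditioning step by step, we get

$$E\exp\Big(s\sum_k\tau_k\big(e_k-\omega(K)\big)\Big)\le\exp\Big(\frac{s^2}{2K}\sum_k\tau_k^2\Big)\le\exp\frac{s^2}{KT}.$$

Apply Markov's inequality with $s=KTt/2$, and then Lemma 2. △

At fixed accuracy, process (5) needs about $R^{2/3}$ steps, against about $R^2$ for the subgradient scheme of [16]. On a cube this brings no saving in calls, because $K$ must grow with the dimension. We now describe sets for which $K$ stays bounded.

## 3 Stochastic minimization on a tree

Consider a rooted tree of depth $d$ in which every internal node has $B$ children. The coordinates $x(v)$ of a point $x\in R^n$ are indexed by the nodes $v$ other than the root. Fix weights $1\ge a_1\ge\dots\ge a_d>0$.

For each node $v$, define a vector $P_v$ as follows. Its coordinate at the node of depth $t$ on the path from the root to $v$ is $a_t$. All its coordinates off this path are zero. In particular, $P_{\rm root}=0$. The *tree polytope* is

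$$Q={\rm conv}\{P_v:\ v\text{ a node}\}\subset[0,1]^n.$$

With unit weights, its points are the flows that leave the root with mass at most one and may stop at any node. We take $x_0=0$ and $R^2=\sum_ta_t^2$.

### 3.1 The size of the pool

**Lemma 3** *Every tree polytope satisfies $\omega(K)\le\sqrt{32/K}$.*

**Proof:**
Let $\sigma_1,\dots,\sigma_K$ be independent random signs. By symmetrization,

$$\omega(K)\le\frac2K\max_{\|g_i\|_1\le1}E\Big|\sum_i\sigma_ig_i\Big|_Q=\frac4K\max_{\|g_i\|_1\le1}E\max_v\sum_i\sigma_i\langle g_i,P_v\rangle.$$

The last expectation is convex and even in each $g_i$. We may therefore assume that $g_i$ is the coordinate vector of some node $v_i$. Let $\gamma_i$ be independent standard Gaussian variables, and put $Z_v=\sum_i\gamma_iP_v(v_i)$. Since $E|\gamma_i|=\sqrt{2/\pi}$, Jensen's inequality gives

$$E\max_v\sum_i\sigma_iP_v(v_i)\le\sqrt{\pi/2}\;E\max_vZ_v.$$

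Assign to the edge entering a node $w$ the length $\#\{i:v_i=w\}$. The total length of the tree is $K$, so a depth-first tour has length $2K$. Let $t_v\in[0,2K]$ be a time at which the tour visits $v$. The quantity $E(Z_v-Z_w)^2$ is at most the distance between $v$ and $w$ in the tree, and this distance is at most $|t_v-t_w|$.

Thus the increments of $Z_v$ are dominated in mean square by those of $W(t_v)$, where $W$ is a Brownian motion. For centered Gaussian families, such domination implies the same order between the expected maxima (the Sudakov–Fernique inequality, see [20]). Hence

$$E\max_vZ_v\le E\max_{0\le t\le2K}W(t)=\sqrt{4K/\pi}.$$

Together these bounds give $\omega(K)\le\frac4K\sqrt{2K}$. △

For $\epsilon\in(0,1]$ and $\beta\in(0,1)$, choose

$$\delta=\frac\epsilon4,\qquad K=\left\lceil\frac{512}{\epsilon^2}\right\rceil,\qquad T=\left\lceil\max\left\{\frac{22R^{2/3}}{\epsilon^{4/3}},\ \frac18\ln\frac1{1-\beta}\right\}\right\rceil. \tag{6}$$

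Take $t=\epsilon/4$ in Theorem 1. Since $22^{3/2}>32\pi$, each of the four error terms is at most $\epsilon/4$. The failure probability is at most $e^{-8T}\le1-\beta$. Hence, on any tree polytope, process (5) with parameters (6) returns an $(\epsilon,\beta)$-solution. Neither $K$ nor $T$ depends on $B$.

### 3.2 Deterministic schemes

A large $B$ is costly for a deterministic scheme, because some pair of siblings looks alike at all of its test points.

The following functions serve both here and in Section 4. Let $\rho(x)$ be the distance from $x$ to $Q$. Let $\ell_1,\ell_2,\dots$ be affine, $\frac12$-Lipschitz functions such that

$$|\ell_j(x)|\le\tfrac12\big(1+\rho(x)\big),\qquad x\in R^n. \tag{7}$$

For $\eta>0$, define the convex 1-Lipschitz functions

$$f_k(x)=\max\Big\{\rho(x)-1,\ \max_{1\le j\le k}\big(\ell_j(x)-j\eta\big)\Big\}. \tag{8}$$

If $\rho(x)\ge3$, then by (7) every affine piece is strictly below $\rho(x)-1$. Distant test points therefore reveal nothing about the $\ell_j$.

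**Lemma 4** *Let $1\le r\le d$ and $B>\lceil70r/a_r\rceil^r$. There is a finite family of noise-free problems on the tree polytope such that every deterministic scheme with fewer than $r$ calls has error greater than $a_r/5$ on one of them.*

**Proof:**
We may assume that the scheme makes exactly $r-1$ calls. Denote its test points by $x_1,\dots,x_{r-1}$ and its output by $x_r$. Put $\eta=a_r/(20r)$. Cover $(-3,4)$ by $\lceil70r/a_r\rceil$ disjoint half-open intervals of length $2\eta$. If $\rho(x)<3$, all coordinates of $x$ lie in $(-3,4)$.

Let $v_0$ be the root. For $j=1,\dots,r$, proceed as follows once the scheme has produced $x_j$. Label each child $v$ of $v_{j-1}$ by the list of intervals containing $x_k(v)$, for those $k\le j$ with $\rho(x_k)<3$. There are fewer than $B$ labels, so two distinct children $v_j$ and $w_j$ have the same one. Set

$$\ell_j(x)=\tfrac14\big(x(w_j)-x(v_j)\big).$$

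This function is $\frac12$-Lipschitz and satisfies (7). If $j<r$, answer the call at $x_j$ using $f_j$.

By construction, $|\ell_j(x_k)|<\eta/2$ whenever $k\le j$ and $\rho(x_k)<3$. For such a point $x_k$ and any $j>k$,

$$\ell_j(x_k)-j\eta<-\tfrac\eta2-k\eta<\ell_k(x_k)-k\eta.$$

Hence $f_r$ coincides with $f_k$ near $x_k$. The same is true if $\rho(x_k)\ge3$. Since the oracle is local, the scheme applied to $f_r$ produces exactly the points $x_1,\dots,x_r$.

At the output, $f_r(x_r)>-(r+\frac12)\eta$. On the other hand, $\ell_j(P_{v_r})=-a_j/4$ for all $j$, so $f_r(P_{v_r})\le-a_r/4-\eta$. The error exceeds $a_r/4-r\eta=a_r/5$. The nodes $v_j,w_j$ can be chosen in finitely many ways. △

### 3.3 Complexity estimates

For $d\ge2$, let $Q_d$ be the tree polytope with unit weights and $B=(70d)^d+1$. Its dimension is at most $2B^d$, and $R=\sqrt d$.

**Theorem 2** *Consider problem (1) on $Q_d$ with the maximum norm.*

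1. *For $\epsilon\in(0,1]$ and $\beta\in(0,1)$, process (5) with parameters (6) returns an $(\epsilon,\beta)$-solution. The number of calls is*
$$O\left(\frac{d^{1/3}}{\epsilon^{10/3}}+\frac1{\epsilon^2}\ln\frac1{1-\beta}\right).$$
2. *Let $\epsilon\le1/5$. A deterministic scheme with error below $\epsilon$ on all noise-free problems makes at least $d$ calls. So does a randomized scheme that returns $(\epsilon,1)$-solutions of all these problems.*

**Proof:**
The first statement follows from (6). The bound for deterministic schemes is Lemma 4 with $r=d$. A randomized scheme with confidence one succeeds on the whole finite family of Lemma 4 for almost every seed. Fixing such a seed gives a deterministic scheme that succeeds on this family. △

The order $d$ is exact at fixed accuracy. Indeed, $\|g\|_2\le\|g\|_1\le1$, so the subgradient scheme has expected error at most $R/\sqrt N=\sqrt{d/N}$ after $N$ calls [16, Corollary 1].

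Process (5) calls the oracle within distance $\epsilon/4$ of $Q_d$, possibly outside it. The separation does not depend on this. Replace the feasible set by $Q_d+[-\epsilon/4,\epsilon/4]^n$, which has diameter $1+\epsilon/2$, and run the same process on $Q_d$. All test points are now feasible, and the error grows by at most $\epsilon/4$. The proof of Lemma 4 is unchanged, with $\rho$ still denoting the distance to $Q_d$.

With decreasing weights, the separation appears in the dependence on the accuracy.

**Corollary 1** *Fix $p>4$ and consider all tree polytopes with weights $a_t=t^{-1/p}$, in the maximum norm. Let $\epsilon\le1/5$. In the worst case over $B$ and $d$, deterministic schemes need $\Theta(\epsilon^{-p})$ calls on noise-free problems. For all $B$ and $d$, a randomized scheme finds an $(\epsilon,\beta)$-solution of (1) with*

$$O\left(\epsilon^{-(p+8)/3}+\epsilon^{-2}\ln\frac1{1-\beta}\right)$$

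*calls. The constants depend only on $p$.*

**Proof:**
For the lower bound, apply Lemma 4 with $r=\lfloor(5\epsilon)^{-p}\rfloor$ and with $B$ and $d$ large enough.

For the upper bounds, let $Q'\subset Q$ be the convex hull of the vectors $P_v$ with $v$ of depth at most $\lceil(2/\epsilon)^p\rceil$. Every point of $Q$ is within $\epsilon/2$ of $Q'$, so it suffices to minimize over $Q'$ to accuracy $\epsilon/2$. The sampling error of $Q'$ is at most that of $Q$, and for $Q'$ we can take $R^2=O(\epsilon^{2-p})$. The subgradient scheme then needs $O(R^2/\epsilon^2)=O(\epsilon^{-p})$ calls, and (6) gives the randomized bound. △

## 4 The limit of randomization in an arbitrary geometry

We return to an arbitrary norm and an arbitrary set $Q$ of diameter at most one. Let $G$ be the unit ball of the dual norm, and fix $\epsilon\in(0,1]$. We introduce a game with two possible outcomes. One yields a deterministic scheme, and the other yields random functions that are hard for every scheme.

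### 4.1 A cutting game

For $V\subset Q$, $x\in Q$ and $g\in G$, put

$$V[x,g]=\{y\in V:\ \langle g,y-x\rangle\le-6\epsilon\}.$$

Call a set *0-solvable* if it is empty. Call $V$ *$(k+1)$-solvable* if there is a point $x\in Q$ such that $V[x,g]$ is $k$-solvable for every $g\in G$. If $Q$ is $D$-solvable, the following scheme is well defined.

> **Cutting process** (9)
>
> 0. **Initialization.** Set $V_0=Q$.
> 1. **Iterations** ($t=1,\dots,D$).
>    - Choose $x_t\in Q$ such that $V_{t-1}[x_t,g]$ is $(D-t)$-solvable for all $g\in G$.
>    - Obtain a subgradient $g_t$ at $x_t$, and set $V_t=V_{t-1}[x_t,g_t]$.
> 2. **Output** the test point with the smallest value.

**Lemma 5** *If $Q$ is $D$-solvable, process (9) has error below $6\epsilon$ on every noise-free problem.*

**Proof:**
The set $V_D$ is empty, so $x^*$ is removed at some step $t$. At this step, $\phi(x_t)-\phi^*\le\langle g_t,x_t-x^*\rangle<6\epsilon$. △

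**Lemma 6** *Suppose that $Q$ is not $D$-solvable. Then there are random affine functions $\nu_1,\dots,\nu_D$, adapted to a filtration on a finite probability space, with the following properties.*

1. *For every $x\in R^n$, given the past, $\nu_t(x)$ has mean zero and lies in an interval of length $2(1+\rho(x))$.*
2. *Each $\nu_t$ is 2-Lipschitz.*
3. *For every outcome, there is a point $y\in Q$ with $\nu_t(y)\le-5\epsilon$ for all $t$.*

**Proof:**
Fix a finite $\epsilon$-net $\{q_i\}$ in $Q$. We construct random sets $Q=V_0\supset V_1\supset\dots\supset V_D$ such that $V_t$ is not $(D-t)$-solvable.

Suppose that $V_{t-1}$ is given. For each $i$ there is $g_i\in G$ such that $V_{t-1}[q_i,g_i]$ is not $(D-t)$-solvable. Put $\mu_i(x)=\langle g_i,x-q_i\rangle$. Every point of $Q$ is within $\epsilon$ of some $q_i$, so $\max_i\mu_i\ge-\epsilon$ on $Q$. By the minimax theorem, there is a probability vector $\lambda$ such that

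$$\bar\mu\equiv\sum_i\lambda_i\mu_i\ge-\epsilon\quad\text{on }Q.$$

Draw an index $I$ with distribution $\lambda$, and set

$$V_t=V_{t-1}[q_I,g_I],\qquad\nu_t=\mu_I-\bar\mu.$$

The first two properties hold because each $\mu_i$ is 1-Lipschitz and $|\mu_i(x)|\le1+\rho(x)$. On $V_t$ we have $\nu_t\le-6\epsilon+\epsilon$. The set $V_D$ is not empty, and any of its points has the third property. △

### 4.2 The cubic bound

**Theorem 3** *Consider any geometry, and let $\epsilon\in(0,1]$, $N\ge1$ and $\beta\ge2^{-N}$. Suppose that a randomized scheme with $N$ calls returns an $(\epsilon,\beta)$-solution of every noise-free problem. Then $Q$ is $D$-solvable for some*

$$D\le\frac{2600\,N^3}{\epsilon^2}.$$

*In particular, a deterministic scheme with $D$ calls solves every noise-free problem with error below $6\epsilon$.*

**Proof:**
Put

$$m=\left\lfloor\frac{1300N^2}{\epsilon^2}\right\rfloor,\qquad D=2Nm,\qquad\eta=\frac\epsilon{12N},\qquad\zeta=e^{-m\eta^2/8}.$$

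Since $m\eta^2/8\ge1299/1152>\ln3$, we have $\zeta<1/3$. Assume that $Q$ is not $D$-solvable. We shall construct a random function on which every scheme with $N$ calls succeeds with probability below $2^{-N}$.

*The random function.* Split the sequence of Lemma 6 into $2N$ blocks, and define

$$\ell_j=\frac1{4m}\sum_{t=(j-1)m+1}^{jm}\nu_t,\qquad j=1,\dots,2N.$$

These functions are $\frac12$-Lipschitz and satisfy (7). Define $f_j$ by (8), let $f=f_{2N}$, and put $f_j=f$ for $j>2N$. Let $\mathcal F_j$ be the $\sigma$-field of the draws in the first $j$ blocks.

At the point $y$ of Lemma 6, all $\ell_j(y)\le-5\epsilon/4$. By (7), this forces $5\epsilon/4\le1/2$. Hence $\min_Qf\le-5\epsilon/4$, and an output with error below $\epsilon$ must satisfy

$$f(\bar x)<-\epsilon/4=-3N\eta. \tag{10}$$

Let $x$ be an $\mathcal F_i$-measurable point. When $\rho(x)<3$, each later term $\nu_t(x)/(4m)$ has conditional mean zero and conditional range at most $2/m$. By (2), for $i<j<j'\le2N$ and every integer $s\ge1$,

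$$\begin{aligned}
\Pr\big(\rho(x)<3,\ \ell_{j'}(x)-\ell_j(x)\ge s\eta\ \big|\ \mathcal F_i\big)&\le e^{-ms^2\eta^2/4}\le\zeta^{2s},\\
\Pr\big(\rho(x)<3,\ \ell_j(x)\le-s\eta\ \big|\ \mathcal F_i\big)&\le e^{-ms^2\eta^2/2}\le\zeta^{2s}.
\end{aligned} \tag{11}$$

*The progress of the scheme.* Fix the seed, and let $x_1,\dots,x_N$ be the test points produced on $f$. Put $j_0=0$. Let $j_k$ be the smallest index $j>j_{k-1}$ such that $f$ coincides with $f_j$ near $x_k$. Call $s_k=j_k-j_{k-1}-1\ge0$ the $k$th *jump*. Write $s=(s_1,\dots,s_N)$ and $|s|=\sum_ks_k$, so that $j_N=N+|s|$.

Suppose that $s_k\ge1$. Then $f$ coincides with $f_{j_k}$ near $x_k$, but it does not coincide with $f_{j_k-1}$ on any neighborhood of $x_k$. Hence $j_k\le2N$ and, by continuity, the piece $\ell_{j_k}-j_k\eta$ is active at $x_k$. Comparing it with $\rho-1$ and with piece $j_{k-1}+1$, we obtain

$$\rho(x_k)<3,\qquad\ell_{j_k}(x_k)-\ell_{j_{k-1}+1}(x_k)\ge s_k\eta. \tag{12}$$

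Suppose next that $|s|<N$ and that the scheme succeeds. Then $j_N+1\le2N$, and (10) gives

$$\ell_{j_N+1}(\bar x)\le f(\bar x)+2N\eta<-N\eta. \tag{13}$$

*A fixed vector of jumps.* The indices $j_k$ need not be stopping times, so we cannot apply (11) directly. Instead, fix a possible value of $s$. This fixes the numbers $j_k$. Consider the auxiliary run in which the $k$th call is answered using $f_{j_k}$. If the answers are inconsistent, let the scheme continue by any fixed rule, with output in $Q$.

In the auxiliary run, the $k$th test point is $\mathcal F_{j_{k-1}}$-measurable, and the output is $\mathcal F_{j_N}$-measurable. Whenever the true jumps equal $s$, the two runs coincide, because the oracle is local.

For the auxiliary run and $s_k\ge1$, event (12) belongs to $\mathcal F_{j_k}$. By (11), its probability given $\mathcal F_{j_{k-1}}$ is at most $\zeta^{2s_k}$. If $|s|<N$, event (13) has probability at most $\zeta^{2N}$ given $\mathcal F_{j_N}$. Multiplying these bounds, we get

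$$\Pr(\text{success, with jumps }s)\le\begin{cases}\zeta^{2|s|},&|s|\ge N,\\ \zeta^{2|s|+2N},&|s|<N.\end{cases}$$

In both cases the bound is at most $\zeta^{|s|+N}$. Summing over all vectors of nonnegative integers gives

$$\Pr(\text{success})\le\left(\frac\zeta{1-\zeta}\right)^N<2^{-N}.$$

This bound holds for every seed, and hence on average over the seed. Therefore, on one of the finitely many realizations of $f$, the randomized scheme succeeds with probability below $\beta$. This contradiction shows that $Q$ is $D$-solvable. Lemma 5 completes the proof. △

Theorem 3 and the second part of Theorem 2 together show that process (5) has the optimal dependence on $d$.

**Corollary 2** *Let $\epsilon\le1/30$ and $\beta\ge1/2$. If a scheme with $N\ge1$ calls returns $(\epsilon,\beta)$-solutions of all noise-free problems on $Q_d$ in the maximum norm, then $N\ge(\epsilon^2d/2600)^{1/3}$.*

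### 4.3 Problems with noise

The cutting process tolerates sampled subgradients. Thus, at fixed accuracy and up to a constant factor in that accuracy, the approach of [16] never loses more than a cube and a logarithmic factor, provided that the deterministic scheme is well chosen.

**Corollary 3** *Under the hypothesis of Theorem 3, for every $\beta'\in(0,1)$ there is a deterministic scheme that returns a $(10\epsilon,\beta')$-solution of every problem (1) in this geometry. The number of calls is*

$$O\left(\frac{N^3}{\epsilon^4}\ln\frac{2N}{\epsilon(1-\beta')}\right).$$

**Proof:**
Take $D$ from Theorem 3 and put $K=\lceil8\epsilon^{-2}\ln\frac{3D}{1-\beta'}\rceil$. Run the iterations of (9), defining $g_t$ as follows. Let $\hat g_t$ be the average of $K$ stochastic subgradients at $x_t$, and round it to a fixed finite $\epsilon$-net in $G$. The rounding leaves finitely many histories, so all test points are measurable.

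At the step that removes $x^*$, we have $\langle\hat g_t,x_t-x^*\rangle<7\epsilon$. By (2), for each $t$ the inequality

$$\phi(x_t)-\phi^*\le\langle\hat g_t,x_t-x^*\rangle+\epsilon$$

fails with probability at most $e^{-K\epsilon^2/2}$. If it never fails, some $x_t$ has error below $8\epsilon$.

To select a good point, use fresh scenarios to compute

$$\Delta_t=\frac1K\sum_{i=1}^K\Big\langle g\big(x_1+\tfrac iK(x_t-x_1),\xi_{t,i}\big),\,x_t-x_1\Big\rangle,\qquad t=1,\dots,D.$$

Let $\chi(s)=\phi(x_1+s(x_t-x_1))$. By convexity, the conditional mean of $\Delta_t$ lies between $\chi(1)-\chi(0)$ and $\chi(1+\frac1K)-\chi(\frac1K)$. It therefore exceeds $\phi(x_t)-\phi(x_1)$ by an amount in $[0,2/K]$. By (2), $\Delta_t$ deviates from its mean by $\epsilon/2$ or more with probability at most $2e^{-K\epsilon^2/8}$.

Return the point with the smallest $\Delta_t$. Outside an event of probability at most $3De^{-K\epsilon^2/8}\le1-\beta'$, its error is below $9\epsilon+2/K\le10\epsilon$. The scheme makes $2KD$ calls. △

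## 5 Conclusion

Confidence level solutions were introduced because expectations cannot be computed exactly. We have seen that they can be much cheaper than sure solutions even when there is no expectation to compute. Table 1 collects the estimates for $Q_d$.

| | Deterministic schemes | Randomized schemes |
|---|---|---|
| Noise-free problems | $\Theta(d)$ | $\Theta(d^{1/3})$ |
| All problems (1) | $\Theta(d)$ | $\Theta(d^{1/3})$ |
| An optimal scheme | subgradient scheme [16] | process (5) |

Table 1: Oracle calls on $Q_d$ in the maximum norm, for fixed $\epsilon\le1/30$ and fixed $\beta\in[1/2,1)$

The source of the gain is that one deep node of a tree identifies all of its ancestors. Against a deterministic scheme, the cost can be arranged to disclose the optimal path one node at a time. Against random test points, the costs constructed in Section 4 hide the deeper pieces by averaging over blocks of about $N^2$ steps. A scheme with $N$ calls uncovers about $N$ blocks, which accounts for the cube.

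Three questions remain open. First, the cubic law is sharp at fixed accuracy, but the powers of $1/\epsilon$ in Theorem 2 and Corollary 2 do not match. Second, our polytopes have very large dimension, and we do not know whether the same gap can occur in dimension polynomial in $d$. Third, we do not know whether randomization can give a polynomial gain when the feasible set is the unit ball of the Lipschitz norm. Theorem 3 limits the gain in that case as well.
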